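# Uniform Completion of Incoherent Subspace Projection Matrices: Sharp Error Bounds and a Quadratic Rank Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a single set of $\rho N^2$ noiseless entries can determine every $\mu$-incoherent $N\times N$ projection matrix of rank $s$. For $\rho\le 1/100$ and $\mu_0\le\mu\le N/s$, where $\mu_0$ is a universal constant, we find the answer up to constant factors. The least possible worst-case squared error is of order $\min\{1,\mu s(s+\log\mu)/(\rho N)\}$ in the spectral norm and $\min\{s,\mu s^2\log(\mu s)/(\rho N)\}$ in the Frobenius norm. The lower bounds hold for every sampling pattern. Bernoulli sampling attains them, with no restriction on computation, even for general incoherent matrices of rank $s$ and norm at most one. The upper bounds rest on estimates for the supports of low rank matrices that vanish on a random set. We also show that restricted isometry for $\alpha$-regular differences of projections has threshold density of order $\alpha^2s/N$, provided that $\alpha\ge13$, $s\le N/\mu_0$ and $\log N\le\alpha^2s\le N$. This disproves the completion theorem of Shen and Gu, whose exponent $3/2$ of the rank must be replaced by $2$.

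**Index Terms:** Subspace projection matrix, universal matrix completion, lower bound, restricted isometry property, zero patterns

## I. Introduction

A guarantee for matrix completion can be of two kinds. In the first, the matrix is fixed before the entries are drawn [2], [3]. This case is now well understood: the sample complexity of a $\mu$-incoherent $N\times N$ matrix of rank $s$ is of order $\mu sN\log N$ [4], [5]. In the second, called uniform or universal, one sampling pattern must serve all matrices of a class. Restricted isometry properties (RIP) are statements of this kind. They are needed whenever a pattern is reused or the matrix depends on it.

Incoherence alone does not permit exact uniform recovery [9], so the quantity of interest is the worst-case error. On an expander of degree $\rho N$, Bhojanapalli and Jain [9] obtain squared spectral error $O(\mu^2s^2/(\rho N))$ for matrices of norm one. Truncation to rank $s$ then gives squared Frobenius error $O(\mu^2s^3/(\rho N))$. The isometry estimates in [6], [7] lead to the latter rate up to logarithms, and the max-norm bound in [8] gives $O(\mu^2s^2/\sqrt{\rho N})$. Weighted errors for general patterns, with lower bounds in the presence of noise, are studied in [10]. None of the rates just listed is informative below $\rho N\approx\mu^2s^2$.

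Algebraic counting offers another approach. Sign patterns of low rank matrices yield generalization bounds [11]. Zero patterns and sparse bases determine the minrank of random graphs [13], [14]. For a matrix fixed in advance, most rows and columns can be completed without incoherence from a number of entries almost linear in the rank [12].

### A. Motivation

Shen and Gu [1] ask whether the special structure of a projection matrix reduces the number of entries needed. Their Theorem 2 asserts a uniform RIP-like inequality at density $O(s^{3/2}(N-s)\log^3N/N^2)$, against the quadratic dependence on $s$ in [6]. This raises two questions. How far can the exponent of $s$ be lowered in a uniform guarantee? Are projection matrices easier to complete than general low rank matrices?

### B. Problem formulation

Let $\mathcal P_{N,s}$ be the set of real orthogonal projection matrices of size $N$ and rank $s$. For $1\le\mu\le N/s$, put

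$$a:=\frac{\mu s}{N},\qquad \mathcal P(\mu):=\{\mathbf P\in\mathcal P_{N,s}: P_{ii}\le a\text{ for all }i\}.$$

Let $\mathcal M(\mu)\supset\mathcal P(\mu)$ consist of the matrices $\mathbf U\boldsymbol\Sigma\mathbf V^{\mathsf T}$ with $\|\boldsymbol\Sigma\|\le1$, where $\mathbf U,\mathbf V\in\mathbb R^{N\times s}$ have orthonormal columns and squared row norms at most $a$. Here $\|\cdot\|$ is the spectral norm.

For a pattern $\Omega\subset[N]^2$ and a class $\mathcal C$, define

$$\Delta_2(\Omega,\mathcal C):=\sup\{\|\mathbf P-\mathbf Q\|:\ \mathbf P,\mathbf Q\in\mathcal C\text{ agree on }\Omega\},$$

and define $\Delta_F$ in the same way with the Frobenius norm. In either norm, every estimator has worst-case error at least $\Delta/2$, while every minimizer of the sampled least squares cost over $\mathcal C$ has error at most $\Delta$.

A Bernoulli pattern of density $\rho$ contains each entry independently with probability $\rho$. The letters $c,C,\mu_0$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

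### C. Contribution and paper organization

For $\mu_0\le\mu\le N/s$, $0<\rho\le1/100$, and either $\mathcal C=\mathcal P(\mu)$ or $\mathcal C=\mathcal M(\mu)$, we prove

$$\min_{|\Omega|\le\rho N^2}\Delta_2^2(\Omega,\mathcal C)\asymp\min\left\{1,\frac{\mu s(s+\log\mu)}{\rho N}\right\},\tag{1}$$

$$\min_{|\Omega|\le\rho N^2}\Delta_F^2(\Omega,\mathcal C)\asymp\min\left\{s,\frac{\mu s^2\log(\mu s)}{\rho N}\right\}.\tag{2}$$

By (1), the quadratic dependence on the rank in the spectral bound of [9] is unavoidable for every pattern and every estimator. The quadratic dependence on $\mu$ is avoidable. Formula (2) improves the Frobenius rate $\mu^2s^3/(\rho N)$ by the factor $\mu s/\log(\mu s)$ and shows that the remaining logarithm is necessary. In both norms, the projection structure saves at most a constant factor.

Section II collects the tools. Section III gives the lower bounds, and Section IV the upper bounds. Section V finds the correct density for the RIP-like inequality of [1]. The proofs of the theorems are in the appendices.

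## II. Preliminary

### A. Principal angles

If $\theta_1\ge\dots\ge\theta_s$ are the principal angles between the ranges of $\mathbf P,\mathbf Q\in\mathcal P_{N,s}$, then the nonzero singular values of $\mathbf P-\mathbf Q$ are the nonzero numbers $\sin\theta_i$, each repeated twice. Hence

$$\|\mathbf P-\mathbf Q\|=\sin\theta_1,\qquad \|\mathbf P-\mathbf Q\|_F^2=2\sum_i\sin^2\theta_i .$$

### B. Bézout's inequality

**Lemma 1** ([15]). *Let $W\subset\mathbb C^v$ be an irreducible variety, and let $f$ be a polynomial of degree at most $d$ that does not vanish identically on $W$. The irreducible components of $W\cap\{f=0\}$, if there are any, have dimension $\dim W-1$. Their degrees sum to at most $d\deg W$.*

### C. Norm of a random matrix

**Lemma 2** ([19]). *If $\mathbf S$ has independent, identically distributed entries of mean zero, then $\mathbb E\|\mathbf S\|$ is at most $C$ times the expected largest Euclidean norm of a row or column.*

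## III. Lower Bounds for Every Sampling Pattern

**Theorem 1.** *Let $\mu_0\le\mu\le N/s$ and $0<\rho\le1/100$. Let $\Omega$ be any pattern with $|\Omega|\le\rho N^2$.*

1) *There are distinct $\mathbf P,\mathbf Q\in\mathcal P(\mu)$ that agree on $\Omega$ and satisfy*

$$\sin^2\theta_1\ge\min\left\{1,\frac{\mu s^2}{800\rho N}\right\},\tag{3}$$

$$\max_{i,j}|P_{ij}-Q_{ij}|\le 9\sqrt{1+\frac{\rho N}{s}}\ \frac{\|\mathbf P-\mathbf Q\|_F}{N}.\tag{4}$$

2) *There are $\mathbf P,\mathbf Q\in\mathcal P(\mu)$ that agree on $\Omega$ and satisfy*

$$\sin^2\theta_1=\dots=\sin^2\theta_s\ge\min\left\{1,\frac{\mu s\log(\mu s)}{160\rho N}\right\}.\tag{5}$$

*Proof.* See Appendix A. □

**Remark 1.** Under these hypotheses, any pattern with $\rho N\le\mu s^2/800$ confuses two incoherent subspaces, one of which contains a nonzero vector orthogonal to the other. For $s\gg\log N$, this includes densities at which each fixed subspace is recovered exactly with high probability [4], [5].

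The first construction uses $s$ groups of about $1/\rho$ rows. Each group has no samples in a constant fraction of the columns, and filling that rectangle costs one unit of rank. The column sets overlap heavily, so the contributions of the groups add up along one singular direction. There are about $s/\rho$ rows, each allowed a squared norm of order $\mu s/N$, which explains (3).

The second construction uses disjoint rectangles. It combines sign changes in a block diagonal matrix, as in [3], with the averaging argument of Kővári, Sós and Turán [18].

## IV. Matching Upper Bounds for Bernoulli Sampling

### A. Low rank matrices that vanish on the sample

The support graph of an $N\times N$ matrix is the bipartite graph whose $2N$ vertices are the rows and columns and whose edges are the nonzero entries. The next theorem requires no incoherence.

**Theorem 2.** *Let $\Omega$ be a Bernoulli pattern of density $0<\rho<1$. With probability at least $1-N^{-2}$, the following holds for all $r\ge1$ and $1\le m\le 2N$. If $\mathbf Z\in\mathbb R^{N\times N}$ has rank at most $r$ and vanishes on $\Omega$, then any $m$ vertices of its support graph span at most*

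$$\frac{11m}{\rho}\left(r+\log\frac{2N}{m}\right)\tag{6}$$

*edges. In particular, $\mathbf Z$ has at most $22rN/\rho$ nonzero entries.*

*Proof.* See Appendix B. □

A direct union bound over sign patterns or zero patterns [11], [17] multiplies $r$ by a logarithm. We avoid this loss by following the degree and dimension of the solution variety as the entries are revealed. This use of Bézout's inequality is in the spirit of the test sequences of Heintz and Schnorr [16].

### B. Worst-case error

**Theorem 3.** *Let $1\le\mu\le N/s$, and let $\Omega$ be a Bernoulli pattern of density $0<\rho<1$. With probability at least $1-2N^{-2}$,*

$$\Delta_2^2(\Omega,\mathcal M(\mu))\le C\,\frac{\mu s(s+\log\mu)}{\rho N},\qquad \Delta_F^2(\Omega,\mathcal M(\mu))\le C\,\frac{\mu s^2\log(\mathrm e\mu s)}{\rho N}.$$

*Proof.* See Appendix C. □

**Corollary 1.** *Formulas (1) and (2) hold for $\mu_0\le\mu\le N/s$ and $0<\rho\le1/100$.*

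*Proof.* Theorem 1 gives the lower bounds for $\mathcal P(\mu)$, and hence for $\mathcal M(\mu)$. By Markov's inequality, a Bernoulli pattern of density $\rho/2$ has at most $\rho N^2$ entries with probability at least $1/2$. Some pattern of this size therefore satisfies the bounds of Theorem 3. Finally, $\Delta_2^2\le4$ and $\Delta_F^2\le4s$ for every pattern. □

Thus the two error criteria have different costs. Making the average of $\sin^2\theta_i$ uniformly smaller than a small constant takes order $\mu sN\log(\mu s)$ entries. Doing so for the largest angle takes order $\mu s(s+\log\mu)N$ entries. Both statements apply when $\mu\ge\mu_0$ and the count is below $cN^2$.

**Remark 2.** Theorem 3 bounds the error of every consistent completion in the class. It does not supply an efficient algorithm for finding one. For bounded $\mu$, the spectral estimator of [9] on an expander is efficient, and Theorem 1 shows that its rate is optimal.

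## V. Restricted Isometry for Regular Differences

As in [1], [6], call $\mathbf Z$ *$\alpha$-regular* if $\max_{i,j}|Z_{ij}|\le\alpha\|\mathbf Z\|_F/N$. Let $\mathcal R_\alpha$ be the set of $\alpha$-regular matrices $(\mathbf P-\mathbf Q)/\|\mathbf P-\mathbf Q\|_F$ with distinct $\mathbf P,\mathbf Q\in\mathcal P_{N,s}$.

**Theorem 4.** *Let $s\le N/\mu_0$ and $\alpha\ge13$.*

1) *If $|\Omega|\le\min\{N^2/100,\ \alpha^2sN/162\}$, then some element of $\mathcal R_\alpha$ vanishes on $\Omega$.*

2) *If $\Omega$ is a Bernoulli pattern of density $\rho\ge(\log N)/N$, then*

$$\mathbb E\sup_{\mathbf Z\in\mathcal R_\alpha}\left|\frac1\rho\sum_{(i,j)\in\Omega}Z_{ij}^2-1\right|\le C\sqrt{\frac{\alpha^2s}{\rho N}}.$$

*Proof.* See Appendix D. □

The second part is a standard contraction argument (compare [7], [21]), included to show that the first is sharp. For $\log N\le\alpha^2s\le N$, the threshold density is therefore of order $\alpha^2s/N$.

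**Remark 3.** Theorem 2 of [1] asserts a positive lower isometry bound on $\mathcal R_\alpha$ at a density linear in $\alpha$. With the choice $\alpha=\sqrt{2s}\log N$ made there, the asserted density is $O(s^{3/2}\log^3N/N)$. Theorem 4 requires density at least $c\min\{1,s^2\log^2N/N\}$. The assertion is thus false, for example when $s=\lfloor N^{1/3}\rfloor$ and $N$ is large. The sampled energy can have variance of order $\rho\alpha^2/N^2$, so the Bernstein exponent in Appendix B of [1] needs $\alpha^2$ in place of $\alpha$.

## VI. Conclusion

For coherence above a universal constant and density at most $1/100$, we have determined the worst-case error of noiseless uniform completion up to constants, in both the spectral and the Frobenius norm. Bernoulli patterns are optimal, and projection matrices are as hard as general incoherent matrices. Controlling the largest principal angle costs a number of entries quadratic in the rank, whereas controlling the average angle costs a nearly linear number.

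It remains open whether a polynomial-time algorithm attains (2), and whether that rate persists under noise.

## Appendix A: Proof of Theorem 1

Take $\mu_0\ge324$, large enough also for the concentration step in part B below. Note that $N\ge\mu_0s$.

Join distinct $i,j\in[N]$ by an edge if $(i,j)$ or $(j,i)$ lies in $\Omega$. The degrees of this graph sum to at most $2\rho N^2$. Hence the set $V$ of vertices of degree at most $4\rho N$ has at least $N/2$ elements.

### A. From an off-diagonal block to two projections

**Lemma 3.** *Partition $[N]$ into $I$ and $J$. Let $\mathbf Y\in\mathbb R^{J\times s}$ have orthonormal columns and squared row norms at most $a$. Let $\mathbf B\in\mathbb R^{I\times s}$ have $\|\mathbf B\|\le1/2$ and squared row norms at most $a/2$. With $\mathbf T=\mathbf B\mathbf Y^{\mathsf T}$, there are $\mathbf P,\mathbf Q\in\mathcal P(\mu)$ such that*

$$\mathbf P-\mathbf Q=2\begin{pmatrix}\mathbf 0&\mathbf T\\ \mathbf T^{\mathsf T}&\mathbf 0\end{pmatrix}.$$

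*Proof.* Let $\mathbf H$ be the positive definite matrix with

$$\mathbf H^2=\tfrac12\left(\mathbf I_s+(\mathbf I_s-4\mathbf B^{\mathsf T}\mathbf B)^{1/2}\right).$$

Then $\mathbf I_s/2\preceq\mathbf H^2\preceq\mathbf I_s$ and $\mathbf H^2(\mathbf I_s-\mathbf H^2)=\mathbf B^{\mathsf T}\mathbf B$. It follows that

$$\mathbf X_\pm=\begin{pmatrix}\pm\mathbf B\mathbf H^{-1}\\ \mathbf Y\mathbf H\end{pmatrix}$$

have orthonormal columns and squared row norms at most $a$. Take $\mathbf P=\mathbf X_+\mathbf X_+^{\mathsf T}$ and $\mathbf Q=\mathbf X_-\mathbf X_-^{\mathsf T}$. □

If $\mathbf T$ vanishes on all edges between $I$ and $J$, these projections agree on $\Omega$.

### B. Overlapping rectangles

Let $h=\lfloor\min\{1/(32\rho),N/(4s)\}\rfloor\ge1$. Choose disjoint sets $I_1,\dots,I_s\subset V$ of size $h$, with union $I$. Then

$$\min\{s/(64\rho),\,N/8\}\le|I|\le N/4.\tag{7}$$

Split $J=[N]\setminus I$ into sets $J_0,J_1$, each of size at least $N/3$. Call $j\in J$ *free for $\ell$* if it has no neighbor in $I_\ell$. The set $I_\ell$ has at most $4\rho Nh\le N/8$ neighbors. Therefore each of $J_0,J_1$ contains at least $N/5$ vertices free for $\ell$.

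Define $\mathbf F\in\mathbb R^{s\times J}$ as follows. Put $F_{\ell j}=0$ if $j$ is not free for $\ell$. Otherwise put $F_{\ell j}=1$ when $j\in J_0$, and let $F_{\ell j}$ be an independent uniform sign when $j\in J_1$.

Let $\mathbf F_1$ be the restriction of $\mathbf F$ to $J_1$. Then $\mathbb E\mathbf F_1\mathbf F_1^{\mathsf T}\succeq(N/5)\mathbf I_s$. For a unit vector $\mathbf u$, the coordinates of $\mathbf F_1^{\mathsf T}\mathbf u$ are independent and subgaussian with a universal constant. By Bernstein's inequality, $\|\mathbf F_1^{\mathsf T}\mathbf u\|_2^2$ deviates from its mean by more than $N/20$ with probability at most $2\mathrm e^{-cN}$. A union bound over a $1/4$-net of size $9^s$ (see [22]) gives

$$\|\mathbf F_1\mathbf F_1^{\mathsf T}-\mathbb E\mathbf F_1\mathbf F_1^{\mathsf T}\|\le N/10$$

with positive probability, provided that $\mu_0$ is large. Fix such signs. Then $\mathbf F\mathbf F^{\mathsf T}\succeq(N/10)\mathbf I_s$, so

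$$\mathbf Y=\mathbf F^{\mathsf T}(\mathbf F\mathbf F^{\mathsf T})^{-1/2}$$

has orthonormal columns and squared row norms at most $10s/N\le a$.

Put $T_{ij}=tF_{\ell j}$ for $i\in I_\ell$, where $t>0$ is the largest number such that $t^2N\le a/2$ and $\|\mathbf T\|\le1/2$. The rows of $\mathbf T$ lie in the range of $\mathbf Y$. Thus $\mathbf B=\mathbf T\mathbf Y$ satisfies $\mathbf T=\mathbf B\mathbf Y^{\mathsf T}$ and the hypotheses of Lemma 3. The resulting projections agree on $\Omega$.

Testing $\mathbf T$ on the indicator vectors of $I$ and $J_0$ gives $\|\mathbf T\|\ge t\sqrt{|I|N}/5$. One of the two constraints on $t$ is an equality, so

$$\|\mathbf P-\mathbf Q\|^2=4\|\mathbf T\|^2\ge\min\{1,\ 2a|I|/25\}.$$

Together with (7) and $\mu s\ge100$, this proves (3).

Every row of $\mathbf T$ has at least $2N/5$ nonzero entries, all of magnitude $t$. Hence

$$\frac{N^2\max_{i,j}|P_{ij}-Q_{ij}|^2}{\|\mathbf P-\mathbf Q\|_F^2}\le\frac{4t^2N^2}{16t^2|I|N/5}=\frac{5N}{4|I|}\le\max\left\{\frac{80\rho N}{s},10\right\},$$

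which proves (4).

### C. Disjoint rectangles

Put

$$L=\log(\mu s),\qquad b=\lceil1/a\rceil\le\frac{2N}{\mu s},\qquad h=\min\left\{\left\lfloor \frac{L}{160\rho}\right\rfloor,b\right\}\ge1.$$

We successively find pairwise disjoint sets $I_1,J_1,\dots,I_s,J_s\subset V$ with $|I_\ell|=h$, $|J_\ell|=b$, and no edge between $I_\ell$ and $J_\ell$.

At any stage, at most $2sb\le4N/\mu\le N/4$ vertices have been used. Split the unused vertices of $V$ into two sets $U,U'$, each of size at least $N/9$. Draw $I_\ell$ from $U$ uniformly without replacement. Since $h\le N/90$, at least $N/10$ vertices are available at every draw. A given $j\in U'$ therefore has no neighbor in $I_\ell$ with probability at least

$$(1-40\rho)^h\ge\mathrm e^{-80\rho h}\ge(\mu s)^{-1/2}.$$

For some choice of $I_\ell$, there are at least $N/(9\sqrt{\mu s})\ge b$ such vertices. Let $J_\ell$ consist of $b$ of them.

Apply Lemma 3 with $I=\bigcup_\ell I_\ell$. Let the $\ell$-th column of $\mathbf Y$ be the indicator of $J_\ell$ divided by $\sqrt b$. Let the $\ell$-th column of $\mathbf B$ be $t$ times the indicator of $I_\ell$, where $t^2=\min\{a/2,1/(4h)\}$. The matrix $\mathbf T$ vanishes on all edges and has $s$ singular values equal to $t\sqrt h$. Thus every principal angle satisfies

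$$\sin^2\theta_i=\min\{2ah,1\}.$$

Either $h=b$ and this equals one, or $h\ge L/(320\rho)$. In both cases (5) follows. □

## Appendix B: Proof of Theorem 2

**Lemma 4.** *Let $f_1,\dots,f_n$ be polynomials of degree at most $d$ on $\mathbb C^v$, with $d\ge1$. Select each index independently with probability $\rho\in(0,1)$. The probability that at some point all the selected polynomials vanish, while at least $q\ge0$ of the $n$ polynomials do not, is at most*

$$(2d)^v\,\mathrm e^{-\rho q/2}.$$

*Proof.* For an irreducible variety $W$, let $p_n(W,q)$ be this probability when the point is required to lie in $W$. Put

$$w(W)=(2d)^{\dim W}\deg W\ge1,\qquad \beta=\frac{1-\rho}{1-\rho/2}\le\mathrm e^{-\rho/2}.$$

We show by induction on $n$ that $p_n(W,q)\le w(W)\beta^q$ for all $W$ and all real $q$. This is clear for $q\le0$, and the probability is zero when $n=0$ and $q>0$.

If $f_n$ vanishes on $W$, then $p_n(W,q)=p_{n-1}(W,q)$. Otherwise, Lemma 1 shows that the components $W_i$ of $W\cap\{f_n=0\}$ satisfy $\sum_iw(W_i)\le w(W)/2$. Conditioning on whether $n$ is selected gives

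$$\begin{aligned}p_n(W,q)&\le(1-\rho)\,p_{n-1}(W,q-1)+\rho\sum_ip_{n-1}(W_i,q)\\ &\le w(W)\beta^q\left(\frac{1-\rho}{\beta}+\frac\rho2\right)=w(W)\beta^q.\end{aligned}$$

Taking $W=\mathbb C^v$ finishes the proof. □

Now fix $r$ and a set of $m$ rows and columns. A submatrix of rank at most $r$ on this set is a product of two factors with $rm$ entries in total. Its entries are quadratic polynomials in these variables. By Lemma 4 and a union bound over vertex sets, the probability of a violation for given $r,m$ is at most

$$\left(\frac{2\mathrm eN}{m}\right)^m4^{rm}\exp\left[-\frac{11m}{2}\left(r+\log\frac{2N}{m}\right)\right]\le\mathrm e^{-rm}\left(\frac{2\mathrm eN}{m}\right)^{-2m}.$$

Here we used $4+\log4<11/2$. The function $m\log(2\mathrm eN/m)$ increases on $[1,2N]$, so the right side is at most $\mathrm e^{-rm}(2\mathrm eN)^{-2}$. Its sum over $r,m\ge1$ is less than $N^{-2}$. □

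## Appendix C: Proof of Theorem 3

Let $\mathbf Z$ be the difference of two matrices in $\mathcal M(\mu)$ that agree on $\Omega$. It has rank at most $2s$. Its rows and columns have squared norms at most $4a$, and its entries have magnitude at most $2a$.

### A. Spectral norm

Assume the event of Theorem 2, and put

$$m_0=\lceil1/a\rceil\le 2/a,\qquad K=\frac{22}{\rho}\bigl(2s+\log(2\mu s)\bigr).$$

By (6), any $m\ge m_0$ vertices of the support graph span at most $mK/2$ edges. We can therefore delete vertices one at a time, each of current degree at most $K$, until $m_0$ remain. Assign each deleted edge to the endpoint that was deleted first. This splits the entries as

$$\mathbf Z=\mathbf Z^{\rm row}+\mathbf Z^{\rm col}+\mathbf Z^{\rm core}.$$

Each row of $\mathbf Z^{\rm row}$ has at most $K$ nonzero entries. By the Cauchy–Schwarz inequality,

$$\|\mathbf Z^{\rm row}\mathbf x\|_2^2\le K\sum_{i,j}Z_{ij}^2x_j^2\le4aK\|\mathbf x\|_2^2 .$$

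The same argument applies to the transpose of $\mathbf Z^{\rm col}$. The core has at most $m_0K/2\le K/a$ nonzero entries, so $\|\mathbf Z^{\rm core}\|_F^2\le4aK$. Hence $\|\mathbf Z\|^2\le36aK$. Since $\log(2s)\le s$, this is the first bound.

### B. Frobenius norm

We adapt the sparse basis argument of [13], [14], with squared mass playing the role of the nonzero diagonal. Put $\Lambda=\log(\mathrm e\mu s)$ and $h=\lceil40\Lambda/\rho\rceil$. It suffices to show that, with probability at least $1-N^{-2}$, every $\mathbf Z$ as above satisfies $\|\mathbf Z\|_F^2\le10ash$.

*Step 1: a submatrix with sparse bases.* Suppose that $\|\mathbf Z\|_F^2>10ash$. Among the submatrices of $\mathbf Z$, padded with zeros to size $N\times N$, choose $\mathbf W$ maximizing

$$\|\mathbf W\|_F^2-5ah\operatorname{rank}\mathbf W.$$

The maximum is positive, and $\mathbf W$ vanishes on $\Omega$. Let $k$ be its rank and $q$ its number of nonzero entries. Then $1\le k\le2s$. Also $4a^2q\ge\|\mathbf W\|_F^2>5ahk$, which gives

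$$q\ge hk/a.\tag{8}$$

For an integer $j\ge1$, deleting at most $jh$ rows removes squared mass at most $4ajh$. By maximality, such a deletion lowers the rank by less than $j$.

Order the rows so that their numbers of nonzero entries satisfy $d_1\ge\dots\ge d_N$. Choose a row basis greedily, starting from the last row, and let $p_1<\dots<p_k$ be its positions. Deleting the first $p_j$ rows lowers the rank by exactly $j$, so $p_j>jh$. Consequently,

$$\sum_{j=1}^kd_{p_j}\le\frac1h\sum_{j=1}^k\ \sum_{i=(j-1)h+1}^{jh}d_i\le\frac qh.$$

The same holds for columns.

Let $\mathbf R\in\mathbb R^{k\times N}$ and $\mathbf B\in\mathbb R^{N\times k}$ be these row and column bases, and let $\mathbf G\in\mathbb R^{k\times k}$ be their intersection. Then $\mathbf G$ is invertible and $\mathbf W=\mathbf B\mathbf G^{-1}\mathbf R$. We have obtained a triple $(\mathbf B,\mathbf G,\mathbf R)$, with at most $v:=3q/h$ nonzero entries in total, such that

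$$\mathbf B\operatorname{adj}(\mathbf G)\,\mathbf R\quad\text{vanishes on }\Omega\text{ and has }q\text{ nonzero entries.}\tag{9}$$

*Step 2: such triples are unlikely.* Fix $k\le\min\{2s,N\}$ and $q\le N^2$ satisfying (8). A triple has at most $3kN$ positions. With $x=1/(\mu s)\le1$, the number of possible supports is at most

$$\sum_{j\le v}\binom{3kN}{j}\le x^{-v}(1+x)^{3kN}\le(\mu s)^v\mathrm e^{3k/a}\le(\mathrm e\mu s)^v.$$

For a fixed support, the entries in (9) are polynomials of degree at most $k+1$ in at most $v$ variables. Apply Lemma 4, using $2k+2\le6s$ and $6\mathrm e\mu s^2\le(\mathrm e\mu s)^3$. The probability that some triple satisfies (9) is at most

$$(6\mathrm e\mu s^2)^{3q/h}\,\mathrm e^{-\rho q/2}\le\exp\left(\frac{9\Lambda q}{h}-\frac{20\Lambda q}{h}\right)=\mathrm e^{-11\Lambda q/h}.$$

Since $\log(\mathrm ey)/y$ decreases for $y\ge1$, inequality (8) gives

$$\frac{\Lambda q}{h}\ge N\,\frac{\log(\mathrm e\mu s)}{\mu s}\ge\log(\mathrm eN).$$

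There are at most $N^3$ pairs $(k,q)$, so the total probability is at most $N^3(\mathrm eN)^{-11}\le N^{-2}$. □

## Appendix D: Proof of Theorem 4

For the first part, apply Theorem 1 with $\mu=\mu_0$ and $\rho=\min\{1/100,\alpha^2s/(162N)\}$. By (4), the difference is $\alpha$-regular, because

$$81\left(1+\frac{\rho N}{s}\right)\le81+\frac{\alpha^2}{2}\le\alpha^2.$$

For the second part, let $\delta_{ij}$ be the indicator of $(i,j)\in\Omega$. Put $S_{ij}=\xi_{ij}\delta_{ij}$, where the $\xi_{ij}$ are independent uniform signs. Every $\mathbf Z\in\mathcal R_\alpha$ has nuclear norm at most $\sqrt{2s}$. Its entries lie in $[-\alpha/N,\alpha/N]$, where the function $z^2$ is $(2\alpha/N)$-Lipschitz. Symmetrization and the contraction principle [20] give

$$\begin{aligned}\mathbb E\sup_{\mathbf Z}\Bigl|\sum_{i,j}(\delta_{ij}-\rho)Z_{ij}^2\Bigr|&\le2\,\mathbb E\sup_{\mathbf Z}\Bigl|\sum_{i,j}S_{ij}Z_{ij}^2\Bigr|\\ &\le\frac{8\alpha}{N}\,\mathbb E\sup_{\mathbf Z}|\langle\mathbf S,\mathbf Z\rangle|\le\frac{8\alpha\sqrt{2s}}{N}\,\mathbb E\|\mathbf S\|.\end{aligned}$$

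The squared norms of the rows and columns of $\mathbf S$ are binomial with mean $\rho N\ge\log N$. By Chernoff's bound, their maximum has expectation at most $C\rho N$. Lemma 2 now gives $\mathbb E\|\mathbf S\|\le C\sqrt{\rho N}$, and dividing by $\rho$ completes the proof. □
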